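# The Cost of Making Return Predictions Look Robust

Claude

*Autonomous unpublished manuscript*

**Abstract**

A return forecast is often called robust when its out-of-sample $R^2$ stays high as either the start date or the end date of the evaluation is moved. We ask how much of this robustness can be manufactured by weighting $d$ signals with hindsight. Let $n$ be the number of evaluation periods and $m$ the shortest window reported. Suppose the benchmark errors are stationary and weakly dependent with four moments, the signals are independent Gaussian noise, $n/m\to\infty$, and $d\to\infty$ with $d\le n^{1/4}$. We show that the highest level above which both $R^2$ curves can be held falls short of the best full-sample $R^2$ by

$$\frac{1+o_P(1)}{n}\,\min\Big\{d,\ \log\frac nm+\Big(\frac{9\pi^2d}{2}\Big)^{1/3}\Big\}.$$

To first order, $\log(n/m)$ signals are necessary and sufficient to keep both curves positive, and weak genuine predictability does not move this threshold. When $d\gg\log^2(n/m)$, tuned noise has flatter curves, away from the ends of the sample, than a genuine forecast with the same $R^2$. In a sequential limit, the formula extends to stationary non-Gaussian signals that satisfy a homoskedastic invariance principle.

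Key words: out-of-sample $R^2$, data snooping, maximin estimation, taut string

## 1 Introduction

This paper measures what it costs an overfitted forecast to pass a standard robustness check. A single out-of-sample $R^2$ depends on the evaluation period, so researchers report a curve instead. Welch and Goyal (2008) vary the end date, and Kelly and Pruitt (2013) vary the start date. Jagannathan, Liao and Neuhierl (2023) report both curves, the $[1:t]$-$R^2$ and the $[t:\text{end}]$-$R^2$, and use their level and stability to assess whether a forecast is robust.

Out-of-sample evidence can itself be mined, because design choices are made by people who have seen the evaluation sample (White, 2000; Inoue and Kilian, 2005). Choosing $d$ coefficients with hindsight buys a spurious $R^2$ of about $d/n$. One might hope that the two curves would expose this, since they impose almost $2n$ inequalities on only $d$ coefficients. How much of the spurious $R^2$ survives at every date of both curves?

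We find that almost all of it survives once $d\gg\log n$. For stationary benchmark errors and at most $n^{1/4}$ Gaussian noise signals, the requirement is asymptotically equivalent to giving up

$$\log(n/m)+(9\pi^2d/2)^{1/3}$$

of the $d$ signals. The logarithm is paid at the two ends of the sample. The cube root is paid in the interior, where the two curves together confine cumulative performance to a narrow strip.

Hansen and Timmermann (2012) and Rossi and Inoue (2012) correct inference for the choice of the most favorable sample split or estimation window. Our researcher instead chooses the model and is judged at the least favorable split. That objective is the maximin explained variance of Meinshausen and Bühlmann (2015), with time windows as groups, and we use their link between maximin solutions and convex hulls.

The closest mathematical results concern the sign of a single curve. That curve can be made positive exactly when the convex hull of a $d$-dimensional random walk misses the origin. Eldan (2014) and Tikhomirov and Youssef (2017) studied how large $d$ must be, the latter using Gaussian comparison. Kabluchko, Vysotsky and Zaporozhets (2017a) found the exact probability for symmetric exchangeable increments, with threshold $\frac12\log n$; see also Kabluchko and Tarasov (2026). Their formula for several walks (2017b), applied to the two halves of the sample, gives the necessity half of our threshold for i.i.d. errors, pure noise and no trimming. These formulas do not cover the forward and backward sums of the same increments, and they do not give the level of $R^2$. To our knowledge, the level formula and its cube-root term are new.

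Our proof combines the convex Gaussian min-max theorem (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2014) with the energy of the Brownian taut string (Lifshits and Setterqvist, 2015; Lifshits and Podchishchailov, 2024). One difficulty is that the cost can be far smaller than the sampling error of the full-sample $R^2$. We therefore make the Gaussian comparison conditionally on the full-sample score.

**Notation.** We write $x_+=\max(x,0)$, and $a\asymp b$ if $a/b$ is bounded away from zero and infinity. The symbol $\|\cdot\|$ is the Euclidean, operator or $L^2[0,1]$ norm. For an interval $I$, $|I|$ is its length and $x(I)$ is the increment of a path $x$ over it. The constant $C$ may change from line to line, and "w.p.a.1" means with probability approaching one.

## 2 The Model

Let $y_t$ be the index return, $\bar y_{t-1}$ a benchmark forecast, and $e_t=y_t-\bar y_{t-1}$ its error, for $t=1,\dots,n$. The researcher has a vector $z_t\in\mathbb R^d$ of signals for period $t$, and reports the forecast $\bar y_{t-1}+u'z_t$. The weights $u$ are constant over time but are chosen with hindsight. On a window $A$ of dates,

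$$R^2_A(u)=1-\frac{\sum_{t\in A}(e_t-u'z_t)^2}{\sum_{t\in A}e_t^2}.$$

Let $\mathcal W$ contain all windows $\{1,\dots,t\}$ and $\{t,\dots,n\}$ with at least $m\ge1$ dates. These windows trace out the two curves. We compare

$$R^2_{\rm full}=\max_uR^2_{\{1,\dots,n\}}(u),\qquad R^2_{\rm floor}=\max_u\min_{A\in\mathcal W}R^2_A(u).$$

Clearly $0\le R^2_{\rm floor}\le R^2_{\rm full}$. Both curves can be made positive at every date if and only if $R^2_{\rm floor}>0$.

To allow for genuine skill, we set $\sigma^2=\mathbb Ee_t^2$ and take

$$z_t=\zeta_t+\frac{\mu\,e_t}{\sigma\sqrt n},\tag{2.1}$$

where the $\zeta_t$ are i.i.d. standard normal vectors, independent of the errors. The signals are pure noise when $\mu=0$. For i.i.d. centered Gaussian errors, (2.1) is a predictive regression with population $R^2$ equal to $\|\mu\|^2/(n+\|\mu\|^2)$.

## 3 The Cost of Robustness

### 3.1 The floor of the two curves

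Define

$$L=\log\frac nm,\qquad \Lambda=L+\Big(\frac{9\pi^2}{2}\cdot\frac{d^2}{d+\|\mu\|^2}\Big)^{1/3}.$$

**Proposition 1.** *Suppose the errors satisfy Assumption 1 in the appendix (stationarity, four moments, weak dependence) and the signals satisfy (2.1). Let $L\to\infty$, $d\le n^{1/4}$ and $\|\mu\|^2=O(d+L)$. Then:*

*(i)* $\displaystyle nR^2_{\rm floor}=nR^2_{\rm full}\Big(1-\frac\Lambda d\Big)_++o_P(\Lambda).$

*(ii) $P(R^2_{\rm floor}>0)$ tends to one if $\liminf d/L>1$, and to zero if $\limsup d/L<1$.*

*(iii) If also $\mu=0$ and $d\to\infty$, then*

$$n(R^2_{\rm full}-R^2_{\rm floor})=(1+o_P(1))\min\big\{d,\ L+(9\pi^2d/2)^{1/3}\big\}.$$

The threshold in (ii) does not involve $\mu$. Within this range of skill, the possibility of keeping both curves positive is governed to first order by the number of tuned coefficients alone.

### 3.2 Small-$d$ versus large-$d$

For pure noise there are three regimes. Below $d\approx L$, the check removes the whole spurious $R^2$. Above this threshold, and while $d\ll L^3$, it costs about $L$ signals. For $d\gg L^3$, it costs about $3.54\,d^{1/3}$ signals.

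A genuine forecast with $R^2\approx d/n$ has sampling fluctuations of order $\sqrt d/n$. These eventually exceed $\Lambda/n$, so a ranking by stability can favor the noise.

**Proposition 2.** *Suppose the conditions of Proposition 1 hold, with $\mu=0$ and $d/L^2\to\infty$. Fix $\alpha\in(0,1/2)$.*

*(i) We have $R^2_{\rm floor}=(1+o_P(1))d/n$. At weights that attain the floor, both curves stay within $O_P(\Lambda/n)=o_P(\sqrt d/n)$ of $R^2_{\rm floor}$, uniformly over $\alpha n\le t\le(1-\alpha)n$.*

*(ii) Consider instead one genuine signal of the form (2.1), with scalar $\mu=\sqrt d$ and weight $u=\sigma\sqrt{d/n}$ fixed in advance. Its full-sample $R^2$ is also $(1+o_P(1))d/n$. The difference between its $R^2$ on the two halves of the sample, divided by $4\sqrt d/n$, converges in distribution to $\mathcal N(0,1)$.*

### 3.3 Intuition for the formula

The following heuristic explains the two terms when $\mu=0$. After detrending, the cumulative gain of the least squares weights is about $2\sqrt d$ times a Brownian bridge. Suppose we let $nR^2$ dip by $2\sqrt d\,r$. The forward curve then requires the bridge to stay above a line. The backward curve requires it to stay below a parallel line, at distance $r$. The path must start on the lower edge of this strip and finish on the upper edge.

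The spare signals can shift the path by a function $k$, at a loss of about $\int\dot k^2$ in $nR^2$. Leaving one edge and reaching the other cost $L/2$ each. Staying inside the strip costs $\pi^2/(6r^2)$. The best width therefore gives

$$L+\min_{r>0}\Big\{2\sqrt d\,r+\frac{\pi^2}{6r^2}\Big\}=L+\Big(\frac{9\pi^2d}2\Big)^{1/3}.$$

### 3.4 Serially dependent and non-Gaussian signals

Normality and serial independence of the signals can be dropped if a fixed fraction of the sample is trimmed first.

**Proposition 3.** *Fix $d$ and $\varepsilon\in(0,1/2)$, and let $m=\lceil\varepsilon n\rceil$. Suppose Assumption 2 in the appendix holds (stationarity and a driftless homoskedastic invariance principle). Then $(nR^2_{\rm full},nR^2_{\rm floor})$ converges in distribution to a pair $(X,Y)$ whose law depends only on $(d,\varepsilon)$, with $X\sim\chi^2_d$. As $\varepsilon\to0$, for any $d=d(\varepsilon)$,*

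$$Y=X(1-\Lambda/d)_++o_P(\Lambda),\qquad \Lambda=\log(1/\varepsilon)+(9\pi^2d/2)^{1/3}.$$

## 4 Comparison with Non-Overlapping Windows

The two curves are cheap to satisfy because their windows overlap heavily. Suppose instead that $R^2$ must be positive on each of $b=\lfloor n/m\rfloor$ disjoint blocks. Since $u$ can be shrunk toward zero, this is possible exactly when the block sums of $e_tz_t$ lie in an open half-space through the origin. Under (2.1) with $\mu=0$, Wendel's (1962) theorem gives the probability $P(\mathrm{Bin}(b-1,\tfrac12)\le d-1)$. The threshold is then $n/(2m)$ signals, against $\log(n/m)$ for the two curves.

Jagannathan et al. (2023) evaluate $n=685$ months and trim $m=20$, so these thresholds are about 17 and 3.5. With $d=20$, our leading-order expression $(d-\Lambda)/n$ is about 1%, the order of magnitude reported for successful monthly forecasts. These numbers are only indicative, since we have not assessed the approximation at this sample size. They are not evidence that any published forecast was tuned with hindsight.

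## 5 Conclusion

Under the conditions of Proposition 1, holding both $R^2$ curves above a common floor costs a noise forecast a logarithmic term plus a cube-root term. Beyond that cost, hindsight passes the check, and with enough signals it looks steadier than genuine skill. The curves should therefore be read together with the number of design choices made after the evaluation sample was seen.

## A Technical Appendix

### A.1 Technical Assumptions

**Assumption 1.** The process $(e_t)$ is strictly stationary and ergodic, and its law does not depend on $n$. Moreover, $P(e_t=0)=0$, $\mathbb Ee_t^4<\infty$ and $\sum_j|\mathrm{Cov}(e_0^2,e_j^2)|<\infty$.

**Assumption 2.** The process $(e_t,z_t)$ is strictly stationary and ergodic, with $\mathbb Ee_t^2=\sigma^2\in(0,\infty)$ and finite nonsingular $\Sigma=\mathbb Ez_tz_t'$. The process $n^{-1/2}\sum_{t\le nx}e_tz_t$, $x\in[0,1]$, converges weakly to $\sigma\Sigma^{1/2}$ times a standard Brownian motion.

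The invariance principle holds, for example, if $e_t$ has mean zero and variance $\sigma^2$ given $z_t$ and the past.

### A.2 Two results from the literature

**Gaussian comparison** (Thrampoulidis et al., 2014, Theorem II.1 and inequality (21)). Let the matrix $G$ and the vectors $\gamma,g$ have independent standard normal entries. For compact sets of $f$ and $h$ and a continuous function $\psi$, put

$$\rho=\min_f\max_h\{h'Gf+\psi(f,h)\},\qquad \phi=\min_f\max_h\{\|f\|\gamma'h+\|h\|g'f+\psi(f,h)\}.$$

Then $P(\rho<c)\le2P(\phi\le c)$ for every $c$. If the sets are convex and $\psi$ is convex-concave, then also $P(\rho>c)\le2P(\phi\ge c)$.

**Taut string energy.** Let $B$ be a scalar standard Brownian motion. Functions $k$ below are absolutely continuous, and $\|\dot k\|^2$ is their energy. Let $\mathcal E(r)$ be the least energy subject to $0\le B+k\le r$ on $[0,1]$. Then

$$r^2\mathcal E(r)\to^P\pi^2/6\qquad\text{as }r\to0.\tag{A.1}$$

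Lifshits and Setterqvist (2015) prove the convergence, and Lifshits and Podchishchailov (2024) identify the constant. By scaling, the limit on an interval of fixed length $\ell$ is $\ell\pi^2/6$.

The cited version fixes $k(0)=r/2$, which does not affect the limit. Indeed, let $k^\circ$ be the optimal function on $[0,r^2]$ with that starting value. Its energy is $O_P(1)$ by scaling. Replacing a feasible $k$ on $[0,r^2]$ by $(1-t/r^2)k^\circ+(t/r^2)k$ preserves feasibility and raises $\|\dot k\|$ by at most $\|\dot k^\circ\|+1$.

### A.3 A one-dimensional problem

In A.3 and A.4, $L\to\infty$ and $d\ge L/2$. Let $\mathcal I$ be a finite family of intervals of the forms $[0,t]$ and $[t,1]$, containing $[0,1]$. We assume the sequence of families is *regular*. This means that there are $\varepsilon_0,\varepsilon_1=e^{-L+o(L)}$, numbers $\nu\to0$ and sets $\mathcal T\subset(0,1)$ such that:

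- every $I\in\mathcal I$ has $|I|\ge\varepsilon_0$;
- both $[0,t]$ and $[t,1]$ belong to $\mathcal I$ for $t\in\mathcal T$;
- for every $x\in[\varepsilon_1,1/2]$, both $\mathcal T$ and $1-\mathcal T$ meet $[x,\,x+\min(\nu x,d^{-1/2})]$.

For a finite set $S\subset(0,1]$, let $J(S)$ be the least energy subject to $k(0)=0$ and $B+k\ge0$ on $S$. The first lemma is a version, for irregular grids, of the logarithmic law of Lifshits and Nikitin (2024).

**Lemma 1.** *If $S\subset[\varepsilon_0,1]$, then $J(S)\le L/2+o_P(L)$. For any deterministic sequence $\delta\in(0,1/2]$,*

$$J(\mathcal T\cap(0,\delta])\ge L/2-\tfrac12\log(1/\delta)-o_P(L).$$

*The same bound holds with $1-\mathcal T$ in place of $\mathcal T$.*

*Proof.* Put $M(\lambda)=\max_{t\in S\cup\{0\}}(-B_t-\lambda t)$. Every feasible $k$ satisfies $\int(\dot k-\lambda)_+dt\ge M(\lambda)$, and $\dot k^2\ge2\int_0^\infty(\dot k-\lambda)_+d\lambda$. Both inequalities are equalities for the nondecreasing concave majorant $k(t)=\inf_{\lambda\ge0}\{M(\lambda)+\lambda t\}$. Hence this nonnegative function is optimal, and

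$$J(S)=2\int_0^\infty M(\lambda)\,d\lambda.$$

For the upper bound, use $\mathbb EM(\lambda)\le1$ when $\lambda\le1$. For larger $\lambda$, use $\mathbb EM(\lambda)\le1/(2\lambda)$, which holds because $\sup_{t\ge0}(-B_t-\lambda t)$ is exponential with rate $2\lambda$. By scaling, the range $\lambda\ge\varepsilon_0^{-1/2}$ contributes at most $2\int_1^\infty\mathbb E(Z-\lambda+H_\lambda)_+d\lambda<\infty$. Here $Z$ is standard normal and $H_\lambda$ is an independent exponential variable with rate $2\lambda$. Thus $\mathbb EJ(S)\le\frac12\log(1/\varepsilon_0)+C$.

For the lower bound, let $S=\mathcal T\cap(0,\delta]$ and $L\delta^{-1/2}\le\lambda\le\varepsilon_1^{-1/2}/L$. By scaling, $\lambda M(\lambda)$ has the law of the maximum of $B_t-t$ over $\lambda^2S\cup\{0\}$. This set meets $[x,(1+\nu)x]$ for every $x\in[L^{-2},L^2/2]$. Path continuity and dominated convergence give $\lambda\mathbb EM(\lambda)\to1/2$, uniformly over these $\lambda$. Therefore

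$$\mathbb EJ(S)\ge(1-o(1))\big(\tfrac12\log(\delta/\varepsilon_1)-2\log L\big)_+.$$

Finally, $\sqrt{J(S)}$ is the distance from the vector of standardized increments of $B$ to a convex cone, so it is a 1-Lipschitz function of that vector. The Gaussian Poincaré inequality gives $\mathrm{Var}\sqrt{J(S)}\le1$. Hence $J(S)=\mathbb EJ(S)+O_P(\sqrt L)$. ∎

Let $\mathcal K$ be the convex hull of the functions $1_I/|I|-1$, $I\in\mathcal I$. It is a compact set of mean-zero functions and contains zero. Define

$$\Psi(s)=\max_{f\in\mathcal K}\Big\{-2s\int f\,dB-s^2\|f\|^2\Big\},\qquad c_*=\min_{y>0}\Big\{\frac{\pi^2}{6y^2}+2y\Big\}=\Big(\frac{9\pi^2}2\Big)^{1/3}.$$

The function $\Psi$ is nondecreasing, because the sets $s\mathcal K$ increase with $s$.

**Lemma 2.** *For deterministic $s\asymp\sqrt d$, we have $\Psi(s)=(1+o_P(1))\Lambda_s$, where $\Lambda_s=L+c_*s^{2/3}$.*

*Proof.* Write $-s^2\|f\|^2=\min_k\{\|\dot k\|^2-2s\int f\,dk\}$. The minimax theorem gives

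$$\Psi(s)=\min_{k(0)=0}\{\|\dot k\|^2+2s\Delta(B+k)\},\qquad \Delta(x)=x(1)-\min_{I\in\mathcal I}\frac{x(I)}{|I|}.\tag{A.2}$$

The functional $\Delta$ is nonnegative, and it is unchanged when a linear function is added to $x$.

*Upper bound.* Take $r=(\pi^2/(6s))^{1/3}$ and let $k_0$ attain $\mathcal E(r)$. Let $k_1$ be the minimizer for $J(\{t:[0,t]\in\mathcal I\})$, plus the linear function $2(r+|B_{1/2}|)t$. Then $k_1(0)=0\le k_0(0)$ and $k_1(1/2)\ge k_0(1/2)$.

On $[0,1/2]$ set $k=\min(k_0,k_1)$. The path $x=B+k$ starts at zero and agrees with $B+k_0$ at time $1/2$. On this half it never exceeds $r$, and $x(t)\ge0$ whenever $[0,t]\in\mathcal I$.

On $[1/2,1]$ make the same construction after the reflection $x(t)\mapsto r-x(1-t)$, which replaces $B$ by the Brownian motion $B_1-B_{1-t}$. The two halves join at $1/2$. The resulting path has $x(1)=r$ and $x(I)\ge0$ for all $I\in\mathcal I$, so $\Delta(x)\le r$.

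The energy of a pointwise minimum is at most the sum of the two energies. Lemma 1 and (A.1) therefore give

$$\Psi(s)\le\mathcal E(r)+L+o_P(L)+2sr=\Lambda_s+o_P(\Lambda_s).$$

*Lower bound.* All error terms below are uniform in $k$. We may take $k(1)=0$ in (A.2), since removing the linear part cannot raise the energy. Put $r=\Delta(B+k)$. We may also assume $r\le\Lambda_s$, since otherwise $2sr$ already exceeds $\Lambda_s$. With $\beta=r-B_1$, the path $x=B+k+\beta t$ has $x(1)=\Delta(x)=r$. Thus $x(I)\ge0$ for all $I\in\mathcal I$, and

$$0\le x\le r\quad\text{on }\mathcal T.\tag{A.3}$$

Let $\delta=\Lambda_s^{-2}$, so that $|\beta|\sqrt\delta\le1+|B_1|$. By (A.3),

$$\Big(\int_0^\delta\dot k^2\Big)^{1/2}\ge J(\mathcal T\cap(0,\delta])^{1/2}-1-|B_1|.$$

Lemma 1 and reflection show that the energy of $k$ on $[0,\delta]\cup[1-\delta,1]$ is at least $L-o_P(\Lambda_s)$.

It remains to obtain $c_*s^{2/3}$ from $2sr$ and the interior energy. Write $r=ys^{-1/3}$. If $y\ge2$, then $2sr\ge4s^{2/3}\ge c_*s^{2/3}$. So let $y<2$, in which case $|\beta|\le1+|B_1|$ eventually.

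Fix a small $\alpha>0$. Eventually $\delta<\alpha/2$, and the points of $\mathcal T\cap[\alpha/2,1-\alpha/2]$ span $[\alpha,1-\alpha]$ with gaps at most $d^{-1/2}$. Interpolate $k$ linearly between them, which cannot raise its energy. By (A.3), the new path $x$ lies in $[-\omega,r+\omega]$ on $[\alpha,1-\alpha]$, where

$$\omega=\max_{|t-t'|\le d^{-1/2}}|B_t-B_{t'}|=O_P(d^{-1/4}\sqrt{\log d})=o_P(s^{-1/3}).$$

So w.p.a.1 it lies in a strip of width $(y+\alpha)s^{-1/3}$. Apply (A.1) on $[\alpha,1-\alpha]$. The convergence is uniform over $y\in[0,2]$, because the least energy is monotone in the width and its limit is continuous. Removing $\beta t$ changes the square root of the energy by $O_P(1)$. Hence

$$s^{-2/3}\Big(\int_\delta^{1-\delta}\dot k^2+2sr\Big)\ge\frac{(1-2\alpha)\pi^2}{6(y+\alpha)^2}+2y-o_P(1)\ge(1-2\alpha)^{1/3}c_*-2\alpha-o_P(1).$$

Add the energy at the two ends and let $\alpha\downarrow0$. ∎

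### A.4 The $d$-dimensional Gaussian problem

Let $W$ be a standard Brownian motion in $\mathbb R^d$ and put $Gf=\int f\,dW$. In an orthonormal basis of the span of $\mathcal K$, $G$ is a standard Gaussian matrix. For $\xi\in\mathbb R^d$ and $\eta\ge0$, define

$$\rho_\pm=\min_{f\in\mathcal K}\{\|\xi+Gf\|\pm\eta(1+\|f\|)\}.$$

**Lemma 3.** *Let $\xi$ and $\eta$ be deterministic, with $\theta=\|\xi\|\asymp\sqrt d$. Put $\Lambda=L+c_*(d/\theta)^{2/3}$ and suppose $\eta=o(\Lambda/\sqrt d)$. Then both $\rho_+^2$ and $\max(\rho_-,0)^2$ equal*

$$\theta^2(1-\Lambda/d)_++o_P(\Lambda).$$

*If $\limsup d/L<1$, then w.p.a.1 some $f\in\mathcal K$ satisfies $\xi+Gf=0$.*

*Proof.* Since $\rho_-\le\rho_+$, it suffices to bound $\rho_-$ from below and $\rho_+$ from above. Write the norm as a maximum over $\|h\|\le1$. The problem for $\rho_+$ is convex-concave. Gaussian comparison therefore reduces both bounds to the same bounds for

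$$\phi_\pm=\min_{f\in\mathcal K}\Big\{\Big(\big\|\xi+\|f\|\gamma\big\|+\int f\,dB\Big)_+\pm\eta(1+\|f\|)\Big\},$$

where $\gamma$ is standard normal in $\mathbb R^d$.

Note that $\Lambda=O(d)$ and $\|\gamma\|^2/d\to^P1$. Also, for $a\ge0$,

$$2a|\xi'\gamma|\le\Lambda^{-1/2}da^2+\Lambda^{1/2}(\xi'\gamma)^2/d,\qquad(\xi'\gamma)^2/d=O_P(1).$$

Together with $\eta\sqrt d=o(\Lambda)$, these facts give, uniformly in $a\ge0$,

$$\big(\|\xi+a\gamma\|\pm\eta(1+a)\big)^2=\theta^2+da^2+o_P(\Lambda+da^2).$$

The expressions being squared are positive for all $a$ w.p.a.1. Hence there are deterministic $\theta_\pm^2=\theta^2+o(\Lambda)$ and $d_\pm=d(1+o(1))$ such that, w.p.a.1 and for all $a\ge0$,

$$\|\xi+a\gamma\|-\eta(1+a)\ge\sqrt{\theta_-^2+d_-a^2},\qquad\|\xi+a\gamma\|+\eta(1+a)\le\sqrt{\theta_+^2+d_+a^2}.$$

*Lower bound.* Given $f$, put $p=(\theta_-^2+d_-\|f\|^2)^{1/2}$ and $s=d_-/p$. Then $s\le s_0:=d_-/\theta_-$, so $-\int f\,dB\le\Psi(s_0)/(2s)+s\|f\|^2/2$. It follows that

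$$p+\int f\,dB\ge\frac p2\Big(1-\frac{\Psi(s_0)}{d_-}\Big)+\frac{\theta_-^2}{2p}.$$

The inequality of arithmetic and geometric means and Lemma 2 now give

$$\max(\phi_-,0)^2\ge\theta_-^2(1-\Psi(s_0)/d_-)_+=\theta^2(1-\Lambda/d)_++o_P(\Lambda).$$

*Upper bound.* Fix $\delta\in(0,1/2)$. Put $q=\max(1-\Lambda/d,\delta)$ and $s=\sqrt q\,d_+/\theta_+$. Since $1-q^{1/3}\le\Lambda/d$, Lemma 2 gives $\Psi(s)=\Lambda+o_P(\Lambda)$.

Let $f$ attain $\Psi(s)$. Comparing $f$ with $tf$ as $t\uparrow1$ shows that $s^2\|f\|^2\le\Psi(s)$, so $\|f\|=O_P(1)$. The inequality $\sqrt x\le x/(2p)+p/2$, with $p=d_+/s$, gives

$$\sqrt{\theta_+^2+d_+\|f\|^2}+\int f\,dB\le\frac{\theta_+}{2\sqrt q}\Big(q+1-\frac{\Psi(s)}{d_+}\Big).\tag{A.4}$$

The right side is at most $\theta_+\sqrt q+o_P(\Lambda/\sqrt d)$. Moreover, w.p.a.1, $\phi_+$ is at most the larger of the left side and $\eta(1+\|f\|)$. Thus

$$\phi_+^2\le\theta^2q+o_P(\Lambda)\le\theta^2(1-\Lambda/d)_++C\delta\Lambda+o_P(\Lambda),$$

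because $q=\delta$ only when $d\le2\Lambda$. Let $\delta\downarrow0$.

For the last claim take $\eta=0$, and choose $\delta$ so that $\Lambda/d\ge1+2\delta$ eventually. The right side of (A.4) is then negative w.p.a.1, so $\phi_+=0$ w.p.a.1. Letting $c\downarrow0$ in the comparison inequality gives $P(\rho_+>0)\le2P(\phi_+>0)\to0$. ∎

### A.5 Proof of Proposition 1

By passing to subsequences, we may treat the cases $d\ge L/2$ and $d<L/2$ separately. Assume first that $d\ge L/2$, so that $\|\mu\|^2=O(d)$.

*Step 1: the errors.* Let $\hat\sigma^2=n^{-1}\sum_te_t^2$. Dividing $e_t$ and $u$ by $\hat\sigma$ leaves every $R^2$ unchanged. We may thus take $\sum_te_t^2=n$ and $z_t=\zeta_t+\hat\mu e_t/\sqrt n$, where $\hat\mu=\mu\hat\sigma/\sigma$.

For an initial or terminal window $A$ with $j$ dates, let $V_A=\sum_{t\in A}e_t^2$. There is a deterministic $\nu\to0$ such that, w.p.a.1, all such windows satisfy:

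- (a) $j/L\le V_A\le Lj$;
- (b) if $j\ge L$, extending $A$ by one date raises $V_A$ by at most $\nu V_A$;
- (c) $\max_te_t^2\le\sqrt n$;
- (d) $|V_A-j|\le\sqrt j\log^2n$.

Properties (a) and (b) follow from $P(e_t=0)=0$ and the ergodic theorem, applied in both time directions. Property (c) follows from the fourth moment.

For (d), a sum of $j$ consecutive unnormalized terms $e_t^2-\sigma^2$ has variance at most $Cj$. By the Rademacher–Menshov inequality (Móricz, 1976), the largest of the first $j$ absolute partial sums has second moment at most $Cj\log^2(2j)$. Summing over dyadic $j$ and then normalizing gives $\max_A|V_A-j|/\sqrt j=O_P(\log^{3/2}n)$.

Condition on any sequence of errors that satisfies (a)–(d) and $\hat\sigma\to\sigma$. Put $\tau_t=n^{-1}\sum_{i\le t}e_i^2$. Identify $\{1,\dots,t\}$ with $[0,\tau_t]$, and $\{t+1,\dots,n\}$ with $[\tau_t,1]$. This turns $\mathcal W$ into a family $\mathcal I$.

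The family is regular, with $\varepsilon_0=m/(nL)$, $\varepsilon_1=2mL^2/n$ and $\mathcal T=\{\tau_t:m\le t\le n-m\}$. To see this, take $x\in[\varepsilon_1,1/2]$ and let $t$ be the first date with $\tau_t\ge x$. By (a), $t\ge2mL$. By (b) and (c), $\tau_t\le x+\min(\nu x,n^{-1/2})$. By (a) again, $n-t\ge n/(3L)\ge m$ eventually. The backward condition is symmetric.

*Step 2: the quadratic term.* We can write $n^{-1/2}\sum_{t\in A}e_t\zeta_t=W(I)$ for a standard Brownian motion $W$. With $v=\sqrt n\,u$ and $Q_I=n^{-1}\sum_{t\in A}z_tz_t'$,

$$nR_A^2=2v'\Big(\hat\mu+\frac{W(I)}{|I|}\Big)-\frac{v'Q_Iv}{|I|}.\tag{A.5}$$

Apply the Gaussian sample covariance bound and a union bound over at most $2n$ windows. W.p.a.1,

$$\Big\|\sum_{t\in A}\zeta_t\zeta_t'-j\,\mathrm{Id}\Big\|\le C(d+\log n)\sqrt j\quad\text{for all }A\in\mathcal W.$$

The rest of $nQ_I$ is $\hat\mu W(I)'+W(I)\hat\mu'+|I|\hat\mu\hat\mu'$, whose norm is uniformly at most $C(d+\log n)$ w.p.a.1. Using (a) and (d), we obtain

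$$\|Q_I-|I|\,\mathrm{Id}\|\le\kappa\sqrt{|I|},\qquad\kappa=C(d+\log^2n)\sqrt{L/n}.\tag{A.6}$$

Since $d\le n^{1/4}$ and $\Lambda\ge d^{1/3}/C$,

$$d\kappa\sqrt L/\Lambda\le Cn^{-1/12}\log n\to0.\tag{A.7}$$

Let $\xi=\hat\mu+W_1$. Then $\|\xi\|^2/(d+\|\mu\|^2)\to^P1$, and

$$nR^2_{\rm full}=\xi'Q_{[0,1]}^{-1}\xi=\|\xi\|^2+o_P(\Lambda).\tag{A.8}$$

*Step 3: averaging over windows.* For a probability vector $w=(w_I)$, let $f=\sum_Iw_I1_I/|I|-1\in\mathcal K$. We claim that

$$\sum_Iw_I|I|^{-1/2}\le2\sqrt{1+\log(1/\varepsilon_0)}\;\|1+f\|.\tag{A.9}$$

The function $\chi(x)=\max(x,\varepsilon_0)^{-1/2}$ satisfies $\int_0^t\chi\ge\sqrt t$ for $t\ge\varepsilon_0$, and $\|\chi\|^2=1+\log(1/\varepsilon_0)$. So the forward windows contribute at most $\int(1+f)\chi\le\|1+f\|\|\chi\|$. The backward windows are symmetric, which proves (A.9).

Let $F(v,w)$ be the $w$-average of (A.5). It is concave in $v$ and linear in $w$. A nonnegative full-sample $R^2$ requires $\|v\|\le4\|\xi\|$, so we restrict $v$ to that ball. By the minimax theorem,

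$$nR^2_{\rm floor}=\min_w\max_{\|v\|\le4\|\xi\|}F(v,w).$$

Put $\eta=C\kappa\sqrt{dL}$, which is $o(\Lambda/\sqrt d)$ by (A.7). By (A.6) and (A.9), w.p.a.1 and throughout the ball,

$$\big|F(v,w)-2v'(\xi+Gf)+\|v\|^2\big|\le2\eta\|v\|(1+\|f\|).$$

For a $w$ that attains $\rho_+$, this gives $F\le2\|v\|\rho_+-\|v\|^2\le\rho_+^2$. Conversely, suppose $\rho_->0$. For any $w$, take $v$ of length $\rho_-\le\|\xi\|$ in the direction of $\xi+Gf$. This gives $F\ge\rho_-^2$. Hence

$$\max(\rho_-,0)^2\le nR^2_{\rm floor}\le\rho_+^2.$$

*Step 4: conclusion.* The functions in $\mathcal K$ have mean zero, so $G$ is independent of $\xi$. Apply Lemma 3 conditionally on $\xi$. Its $\Lambda$ differs from that of Proposition 1 by $o_P(\Lambda)$. Together with (A.8), this proves (i).

If $\liminf d/L>1$, then $\limsup\Lambda/d<1$, and (i) shows that the floor is positive w.p.a.1. If $\limsup d/L<1$, then w.p.a.1 some $w$ has $\xi+Gf=0$. For this $w$, (A.5) gives $F(v,w)\le0$ for every $v$, so the floor is zero. This proves (ii).

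Now let $d<L/2$. Append independent noise signals until there are $\lceil L/2\rceil$ signals. This cannot lower the floor, and the enlarged floor is zero w.p.a.1. Since $\Lambda>d$, both (i) and (ii) follow.

Finally, if $\mu=0$ and $d\to\infty$, then $nR^2_{\rm full}/d\to^P1$. Part (iii) follows from (i) when $d\ge L/2$, and from the vanishing of the floor otherwise. ∎

### A.6 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Here $\Lambda=o(\sqrt d)$, so the first claim follows from Proposition 1. For any weights,

$$\tau_tR^2_{\{1,\dots,t\}}+(1-\tau_t)R^2_{\{t+1,\dots,n\}}=R^2_{\{1,\dots,n\}}\le R^2_{\rm full}.$$

At weights that attain the floor, and for $m\le t\le n-m$, both $R^2$ values on the left are at least $R^2_{\rm floor}$. So each exceeds it by at most $(R^2_{\rm full}-R^2_{\rm floor})/\min(\tau_t,1-\tau_t)$. Since $m/n\to0$ and $\max_t|\tau_t-t/n|\to^P0$, this proves (i).

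For (ii), the derivation of (A.6) applies to the scalar signal with the same $\kappa$. Put $v=\sqrt d\,\sigma/\hat\sigma$. On the full sample and on each half, (A.5) and (A.7) give

$$nR^2_A=2v\hat\mu-v^2+2vW(I)/|I|+o_P(\sqrt d).$$

The first two terms do not depend on $A$, and they sum to $d(1+o_P(1))$. Given the errors, the two half-sample values of $W(I)/|I|$ are independent centered normals whose variances tend to 2. ∎

*Proof of Proposition 3.* Normalize so that $\sigma=1$ and $\Sigma=\mathrm{Id}$. By the ergodic theorem, the window averages of $e_t^2$ and $z_tz_t'$ converge in probability to $1$ and $\mathrm{Id}$, uniformly over $\mathcal W$. The maximizing values of $v=\sqrt n\,u$ are $O_P(1)$, as in Step 3. The continuous mapping theorem gives the limits $X=\|W_1\|^2$ and

$$Y=\max_v\min_I\{2v'W(I)/|I|-\|v\|^2\},$$

where $I$ ranges over all intervals $[0,t]$ and $[t,1]$ of length at least $\varepsilon$. Thus $Y$ is the squared distance from the origin to the convex hull of the vectors $W(I)/|I|$.

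Let $L=\log(1/\varepsilon)$. By path continuity, a sufficiently fine finite subfamily is regular and changes $Y$ by at most one, with probability at least $1-\varepsilon$. For $d\ge L/2$, apply Lemma 3 with $\eta=0$, conditionally on $\xi=W_1$. For $d<L/2$, append coordinates as in Step 4 to see that $Y=0$ w.p.a.1. ∎
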